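# The Computational Value of Hierarchical Graph Side Information in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical model of Elmahdy, Ahn, Suh and Mohajer, linear relations among the rating vectors of a cluster reduce the number of entries needed to complete a rating matrix. We determine how many entries a *polynomial-time* algorithm needs, including the leading constant, when there are polynomially many clusters and groups. The lower bound assumes the hardness of learning parity with noise (LPN) at low noise rates. The answer jumps at an explicit value of the graph quality. Above this value, an efficient algorithm attains the information-theoretic limit. Below it, the relations inside the clusters are undetectable in polynomial time, although the information-theoretic limit is unchanged. With equal-sized groups, the jump can be an arbitrarily large constant factor. With cold-start users it can approach $\sqrt n$, where $n$ is the number of users.

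## 1 Introduction

Recommender systems often supplement sparse ratings with a social graph. A line of work starting with [3, 4] measures the value of the graph by the number of ratings that it saves. Elmahdy et al. [1] introduced a hierarchical model in which users form $c$ clusters of $g$ groups each, and the $g$ rating vectors of a cluster are spanned by any $r$ of them. For constant $c$ and $g$, these relations save a factor of up to $g-r+1$ in sample complexity [1, 2]. For two clusters of three groups, [1] also gives an efficient optimal algorithm.

To use the relations, an algorithm must learn which groups belong together. The ratings themselves contain this information, since the groups of a cluster are linearly dependent. In a hierarchy of bounded size, one can try every set of $g$ groups. In a large hierarchy this search is infeasible, and the graph takes on a role that information-theoretic bounds cannot detect. We ask how many ratings an efficient algorithm needs, and how good the graph must be.

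**Contributions:** We characterize the polynomial-time sample complexity of large hierarchies under LPN. Let $J$ be, roughly, the expected number of edges between a group and the rest of its cluster, and let $m$ be the number of items. The complexity takes one of two explicit values, and it switches between them at
$$J^\star=\min\{\log g,\ \log(gc/m)\}.$$
The information-theoretic threshold does not depend on $J$ in this range (Theorem 1). So the whole gain from the upper level of the graph is computational (Theorem 2). The lower bound follows from a stronger statement: below $J^\star$, even the complete noiseless matrix hides the relations (Theorem 3). In a cold-start variant, the graph saves a polynomial factor (Theorem 4).

**Related works:** The sharp thresholds in [1–5] concern a bounded number of communities, and the algorithms there are compared with information-theoretic limits. Yan et al. [6] give order-optimal identifiability bounds over finite fields, without an efficient decoder. The hardness results in [7, 8] concern worst-case instances. Even [9] studies computational thresholds for clustering with missing data in the low-degree framework. We know of no earlier computational threshold for completion with graph side information that rests on a standard hardness assumption.

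Hiding a sparse linear relation under LPN goes back to Alekhnovich [10], and Christ and Gunn [11] use hidden relations as a decoding key. Our converse is closest to the split-and-mix protocol of Ishai et al. [12], in which many parties split vectors into additive shares and shuffle them. Statistical security needs far more shares than we have [13]. Gascón et al. [14] introduced the computational version and gave a security proof under LPN. To our knowledge, that proof hides the shares among additional unconstrained vectors. Our model has no such vectors, because every group belongs to a cluster. Lemma 5 handles this case by planting an undetectable exchange of shares.

**Notations:** Logarithms are natural, and "whp" means with probability $1-o(1)$. An $[g,r]$ MDS code is an $r$-dimensional subspace of $\mathbb F_q^g$ with minimum distance $g-r+1$. A quantity is negligible if it is $n^{-\omega(1)}$. We write $X\approx X'$ if every family of polynomial-size circuits has negligible advantage in distinguishing $X$ from $X'$. Throughout, $h=\lceil\sqrt{\log n}\rceil$.

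## 2 Problem Formulation

**Setting:** There are $n=sK$ users, placed uniformly at random into $K=gc$ groups of size $s$. The groups form $c$ clusters of $g$ groups each. Fix a constant $d=g-r+1\ge2$.

Each cluster $x$ independently draws a uniformly random $[g,r]$ MDS code $C_x$. It then draws $V^x\in\mathbb F_q^{g\times m}$ with independent uniform columns from $C_x$. The rows of $V^x$ are the rating vectors of its groups, so any $r$ of them span the rest. In the rating matrix $M\in\mathbb F_q^{n\times m}$, each user has the vector of their group. We treat two alphabets.

- **(B)** Binary ratings: $q=2$ and $d=2$. The vectors of a cluster sum to zero, which extends the relation $v_3=v_1\oplus v_2$ of [1].
- **(L)** Large alphabets: $d$ is any fixed value, and $q$ is a power of two with $cg^d\le q\le n^{O(1)}$.

**Problem of interest:** Each entry of $M$ is observed independently with probability $p$. With a fixed probability $\theta\in[0,1/2)$, an observation is replaced by a uniformly chosen different symbol. Call the result $Y$.

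We also see a graph $\mathcal G$ on the users with independent edges. The edge probability is $\alpha$ within a group, $\beta$ between groups of one cluster, and $\gamma\le\beta$ between clusters. For a fixed $\delta>0$, we assume
$$g,c\ge n^\delta,\qquad gn^\delta\le m\le n^{1/\delta},\qquad s=\omega(\log n),\tag{A1}$$
$$s\alpha=\omega(\log n),\qquad s^2g\beta=O(\log n),\qquad s^2K\gamma=O(\log n).\tag{A2}$$
Thus the groups are easy to find, and $O(\log n)$ edges leave each of them. What remains uncertain is the upper level of the hierarchy.

**Performance metric:** An estimator $\psi$ knows the model parameters, but not the codes or the placement of users. Its error probability $P_e=\mathbb P[\psi(Y,\mathcal G)\ne M]$ is averaged over $M$. It *succeeds* if $P_e\to0$ and *fails* if $P_e\to1$. It is *efficient* if it runs in randomized polynomial time.

**Assumption (low-noise LPN).** *Fix any $\nu\in(0,1)$. Let $H\in\mathbb F_2^{\ell\times2\ell}$ be uniform, and let $\eta\in\mathbb F_2^{2\ell}$ have independent Bernoulli$(\ell^{\nu-1})$ entries. Every family of polynomial-size circuits recovers $\eta$ from $(H,H\eta)$ with probability $\ell^{-\omega(1)}$.*

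This is search LPN with linearly many samples, in syndrome form. The case $\nu=1/2$ is the noise level of [10], and we need small $\nu$. The best known algorithms take time $\exp(\Theta(\ell^\nu))$; see [15].

## 3 Optimal sample complexity

As in [1], let $I_{c2}=(\sqrt\beta-\sqrt\gamma)^2$. Define
$$I_\theta=\Big(\sqrt{1-\theta}-\sqrt{\tfrac{\theta}{q-1}}\Big)^2,\qquad J=s^2g\,I_{c2}.$$
By (A1) and (A2), $J=s^2g\beta+o(1)$. A flat graph, with $\beta=\gamma$, has $J=0$. The two sampling thresholds are
$$p^\star=\frac1{sI_\theta}\Big(\log g+\frac{\log(mc)}{d}\Big),\qquad 
p^\circ=\frac1{sI_\theta}\Big(\log(gc)+\frac{\log m}{\kappa}\Big),$$
where $\kappa=2$ in case (B) and $\kappa=1$ in case (L). In all statements, $\epsilon>0$ is an arbitrary constant.

**Theorem 1 (Information-theoretic limit).** *For every $J$, some estimator succeeds if $p\ge(1+\epsilon)p^\star$, and every estimator fails if $p\le(1-\epsilon)p^\star$.*

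This is the analogue of the first term of the threshold in [1], and it serves as our benchmark. The main result is the following.

**Theorem 2 (Polynomial-time limit).** *Suppose that $d=2$ or $c\ge m$.*

*(a) If $J\ge J^\star+\epsilon\log n$, an efficient estimator succeeds for $p\ge(1+\epsilon)p^\star$.*

*(b) For every $J$, an efficient estimator succeeds for $p\ge(1+\epsilon)p^\circ$.*

*(c) If $J\le J^\star-\epsilon\log n$ and LPN holds, every efficient estimator fails for $p\le(1-\epsilon)p^\circ$.*

*Hence, under LPN, the polynomial-time sample complexity is $(1+o(1))nmp^\star$ above $J^\star$ and $(1+o(1))nmp^\circ$ below it.*

Part (c) comes from a comparison with a *null model* $(M^\circ,\mathcal G)$. It has the same groups and graph, but its $K$ rating vectors ignore the clusters. They are independent and uniform in case (L), and uniform subject to having sum zero in case (B).

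**Theorem 3 (Pseudorandomness).** *If $J\le J^\star-\epsilon\log n$ and LPN holds, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing $(M,\mathcal G)$ from $(M^\circ,\mathcal G)$.*

*Proof outline.* Complete proofs are in the supplementary material. About $ge^{-J}$ groups of each cluster have no edge to the rest of it. If their number is bounded, they can be guessed. If their total number $Ke^{-J}$ is well below $m$, linear algebra assigns them to clusters. These two methods give the two terms of $J^\star$.

When neither applies, completing a cluster is a syndrome decoding problem. The $c$ problems cannot be treated one at a time, since revealing $c-1$ clusters reveals the last. Instead we plant, undetectably, a second assignment of groups to clusters under which the relations have different right-hand sides. A sequence of such steps randomizes all right-hand sides, subject only to their sum. ∎

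**Remark 1 (Graph-assisted regime).** The graph alone leaves groups unattached until $J$ reaches about $\log(gc)$, so efficient optimal completion begins well before exact clustering from the graph is possible. At the transition, the per-user quantity $(n/c)I_{c2}=J/s$ tends to zero. The transition is therefore invisible on the scale of the threshold formula in [1]. ∎

**Remark 2 (Computation-limited regime).** Take $g=s=n^\delta$, $m=n^{2\delta}$ and $c=n^{1-2\delta}$. As $\delta\to0$, the ratio $p^\circ/p^\star$ tends to $g-r+1$, the full gain found in [1]. Theorem 3 hands the distinguisher the whole noiseless matrix, so the comparison with the null model also holds for adaptive sampling and for any efficiently computable bounded loss. ∎

The gap becomes polynomial when some users can be predicted only through the relations.

**Theorem 4 (Cold-start users).** *In case (B), shrink one group of each cluster to a single user, so that $n=c((g-1)s+1)$. Assume (A1), (A2) and $gsn^\delta\le m\le c$. Let $p_1=2\log(mK)/(sI_\theta)$.*

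*(a) For every $J$, some estimator succeeds for $p\ge p_1$.*

*(b) If $J\ge\log g+\epsilon\log n$, an efficient estimator succeeds for $p\ge p_1$.*

*(c) If $J\le\log g-\epsilon\log n$ and LPN holds, every efficient estimator fails for every constant $p<1$.*

For example, $g\asymp n^\delta$, $s\asymp n^{1/2-2\delta}$, $m\asymp n^{1/2}$ and $c\asymp n^{1/2+\delta}$ give $p_1=n^{-1/2+2\delta+o(1)}$.

**Remark 3 (Scope).** The algorithmic guarantees are unconditional and concern random rating vectors, whereas [1] uses a worst-case criterion. The hypothesis "$d=2$ or $c\ge m$" is used only in Theorem 2(a). We leave open the case $d\ge3$ with $\log(gc/m)<J<\log g$. ∎

## 4 Proposed Algorithm

Put $\lambda=spI_\theta$ and $\xi=\min\{\delta,\epsilon\}/4$. The algorithm uses the graph to produce *windows*: sets of at most $w$ groups, such that each cluster lies inside some window. It then finds the relations in each window by Gaussian elimination.

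### 4.1 Algorithm Description

**Phase 1 (Exact Recovery of Groups):** Put two users in the same group if at least $s\alpha/4$ edge-disjoint paths join them.

**Phase 2 (Partial Recovery of Clusters):** Join two groups if some edge of $\mathcal G$ runs between them. Let $A$ be the resulting $K\times K$ adjacency matrix. Put $\bar\gamma=1-(1-\gamma)^{s^2}$ and $\bar A=A-\bar\gamma\mathbf 1\mathbf 1^\top$.

We extract one cluster at a time, following the iterated projection method of [16]. Start with $\mathcal Q$ equal to the set of all groups. For $c'=c,c-1,\dots,1$, do the following.

1. Compute the projector $\widehat P$ onto the top $c'$ eigenvectors of the principal submatrix $\bar A[\mathcal Q]$.
2. For each $i\in\mathcal Q$, let $\mathcal S_i$ index the $g$ largest entries in row $i$ of $\widehat P$. Select the set $\mathcal S_i$ that spans the most edges.
3. Repeatedly delete a member with fewer than $J/4$ neighbors in the current set.
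4. Then repeatedly add a group with at least $h$ neighbors in the current set.
5. Record the result as a *core*, and remove it from $\mathcal Q$.

Let $\mathcal O$ be the set of groups left at the end. Choose the windows by the first rule that applies.

- **(W1)** If $J\ge\log g+2\xi\log n$, set $w=g$. Take every set of size $g$ obtained by adding at most $1+6/\xi$ groups to a core.
- **(W2)** If $K\le mn^{-\xi}$, set $w=K$. Take the set of all groups as the only window. No cores are needed.
- **(W3)** Otherwise, set $w=\lfloor mn^{-\xi}\rfloor$. Take $\mathcal R\cup\mathcal O$ for each core $\mathcal R$.

**Phase 3 (Exact Recovery of Relations and Clusters):** A *cell* consists of the $s$ entries of one group for one item. We first read each cell as a symbol or an erasure.

- In case (B), let $\Lambda$ be the cell's log-likelihood ratio of $0$ against $1$, possibly infinite. Put $\tau=2\lambda-2\log(2w)$. Read $0$ if $\Lambda>\tau$, read $1$ if $\Lambda<-\tau$, and otherwise erase.
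- In case (L), read a symbol if it is the only one observed at least $h$ times, and otherwise erase.

Let $b=\lceil w\log^2n\rceil$, and form $\lfloor m/(4b)\rfloor$ disjoint batches of $4b$ items. For each window and batch, take the first $b$ items that have no erasure in the window, if they exist. Compute the space of vectors in $\mathbb F_q^K$ that are supported on the window and orthogonal to the readings of these items. Similar elimination methods are used in blind code recognition [17].

Let $\widehat{\mathcal D}$ be the sum of all these spaces. Link two groups if they both occur in the support of a vector of its reduced echelon basis. The connected components are the estimated clusters, and the basis vectors are their parity checks.

**Phase 4 (Exact Recovery of Rating Vectors):** Decode each cluster separately for each item. In case (B), use Wagner's maximum likelihood rule: take the likelier bit in each cell, and flip a least reliable bit if the parity is odd. In case (L), solve the parity checks for the erased symbols.

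### 4.2 Computational Complexity

Phase 1 uses maximum flows, and Phase 2 uses $c$ eigendecompositions. Rule (W1) produces $n^{O(1/\xi)}$ windows, and the other rules produce at most $c$. Phases 3 and 4 solve polynomially many linear systems. The running time is therefore polynomial for fixed $\delta$ and $\epsilon$.

## Broader Impact

These results show that a few social links can expose preference structure that is infeasible to extract from ratings. This matters both for recommendation and for privacy. They are asymptotic statements about an algebraic model, and we make no empirical claim about deployed systems.

---

# Supplementary Material

## S1 List of Underlying Assumptions

- Conditions (A1) and (A2) hold. The numbers $d,\theta,\delta,\epsilon$ are fixed, and without loss of generality $\epsilon<1$.
- An estimator can discard observations. So we may take $p$ equal to the stated bound in an achievability proof, and may increase it in an information-theoretic converse. In those arguments $\lambda=\Theta(\log n)$ and $p=o(1)$.
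- The noise is additive. The sampling pattern and the noise are independent across cells and independent of $(M,\mathcal G)$.

Write $\lambda^\star=sp^\star I_\theta$, so that $e^{\lambda^\star}=g(mc)^{1/d}$. We use three elementary estimates. If $Z$ is binomial with mean $\mu=\Theta(\log n)$, Chernoff's bound gives
$$\mathbb P[Z\le h]\le e^{-\mu}(e\mu/h)^h=e^{-\mu+o(\log n)}.\tag{1}$$
In case (B), let $\Lambda^+$ be a cell's log-likelihood ratio in favor of its true value. Then
$$\mathbb E\,e^{-\Lambda^+/2}=(1-pI_\theta)^s\le e^{-\lambda}.\tag{2}$$
In case (L), some wrong symbol is observed at least $h$ times with probability at most $q(sp/(q-1))^h$, which is negligible. Since $I_\theta=1-\theta+o(1)$, estimate (1) gives
$$\mathbb P[\text{wrong reading}]=n^{-\omega(1)},\qquad \mathbb P[\text{erasure}]\le e^{-\lambda+o(\log n)}.\tag{3}$$

## S2 Proof of Theorem 1

### S2.1 Achievability proof

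Call $w$ *admissible* if $g\le w\le\min\{K,mn^{-\xi}\}$ and either $w=g$ or $d=2$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Phase 1 recovers the groups whp.*

**Lemma 2.** *Let $\lambda=(1+\epsilon)\lambda^\star$ and let $w$ be admissible. Condition on a graph and a placement of users for which the groups are recovered. Fix any family of windows of size at most $w$ such that each cluster lies inside a window. Then Phase 3 recovers all clusters and codes whp.*

Run Phase 3 with $w=g$ and with all $g$-subsets of the groups as windows. By the lemmas, it remains to analyze Phase 4 with the true codes.

In case (B), estimate (2) shows that a codeword at distance $j$ from the truth is at least as likely as the truth with probability at most $e^{-j\lambda}$. Since $ge^{-\lambda}\le1$, the probability of any decoding error is at most
$$mc\sum_{j\ge1}\binom g{2j}e^{-2j\lambda}\le mc\,(ge^{-\lambda})^2=e^{-2\epsilon\lambda^\star}=o(1).\tag{4}$$
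In case (L), whp no reading is wrong, and any $d-1$ erasures can be corrected. By (3), the probability that some cluster has at least $d$ erasures for some item is at most
$$mc\,\big(ge^{-\lambda+o(\log n)}\big)^d=e^{-d\epsilon\lambda^\star+o(\log n)}=o(1).\qquad∎$$

### S2.2 Converse proof

**Lemma 3.** *Let $g_0,m_0=n^{\Theta(1)}$, and fix $d_0\ge1$. Consider $m_0$ independent uniform codewords of known MDS codes with length $g_0$ and distance $d_0$. Each symbol is observed through its own cell. If*
$$\lambda\le(1-\epsilon)\Big(\log g_0+\frac{\log m_0}{d_0}\Big),$$
*then every estimator recovers all the codewords with probability $o(1)$.*

The proof is in Appendix B. Reveal the placement of users and the codes. The graph is then independent of the remaining unknowns. Apply Lemma 3 with $(g_0,d_0,m_0)=(g,d,mc)$. ∎

## S3 Proof of Theorem 2

### S3.1 Achievability proof

Let $\mathcal U_x$ be the set of groups in cluster $x$. The next lemma is proved in Appendix A.

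**Lemma 4.** *If $J\ge2\xi\log n$, then whp Phase 2 returns one core $\mathcal R_x\subseteq\mathcal U_x$ for each cluster, and*
$$|\mathcal U_x\setminus\mathcal R_x|\le f_0:=ge^{-J}n^\xi+6/\xi\quad\text{for all }x.$$

For part (a), we check the hypotheses of Lemma 2 under each rule.

Under (W1), $f_0\le1+6/\xi$. So each cluster is itself a window, and $w=g$ is admissible.

Suppose that (W1) does not apply. Then $J^\star+\epsilon\log n\le J<\log g+2\xi\log n$, so $J^\star<\log g$. Hence $c<m$, which forces $d=2$. Moreover,
$$Ke^{-J}\le mn^{-4\xi},\qquad ge^{-J}>n^{-2\xi}.\tag{5}$$
Under (W2), the single window contains every cluster and $w=K$ is admissible.

Under (W3), $K>mn^{-\xi}$. So (5) gives $J>3\xi\log n$, and Lemma 4 applies. Using (5) again,
$$|\mathcal O|\le cf_0=O(Ke^{-J}n^{2\xi})=O(mn^{-2\xi}).$$
Also $g\le mn^{-4\xi}$. Thus $\mathcal R_x\cup\mathcal O$ contains $\mathcal U_x$ and has at most $w$ elements, and $w$ is admissible.

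Lemma 2 and the analysis of Phase 4 in Section S2.1 now prove (a).

For part (b), recover the groups by Phase 1. In case (B), all $K$ rating vectors sum to zero. Decode them as one cluster. As in (4), the error probability is at most $mK^2e^{-2\lambda}=o(1)$. In case (L), estimate (3) shows that whp all $mK$ cells are read correctly, with no erasures. ∎

### S3.2 Converse proof

We use Theorem 3, whose proof does not depend on this section. Given an efficient $\psi$, consider the following test on a rating matrix and a graph. It samples $Y$ from the matrix, runs $\psi$, and accepts if the output equals the matrix. On $(M,\mathcal G)$ it accepts with probability $1-P_e$.

In the null model, the $m$ columns of the group-level matrix are independent uniform codewords of a known MDS code with length $K$ and distance $\kappa$. They are independent of the graph and the placement. If $p\le(1-\epsilon)p^\circ$, Lemma 3 shows that the test accepts with probability $o(1)$. Theorem 3 then gives $1-P_e=o(1)$. ∎

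## S4 Proof of Theorem 3

Let $\mathbb G=\mathbb F_2^\ell$. For an array $X\in\mathbb G^{N\times k}$, let $\sigma(X)\in\mathbb G^N$ be its vector of row sums. Let $\mathcal L(X)$ be the multiset of its $Nk$ entries. The key lemma is proved in Appendix B.

**Lemma 5 (Exchange lemma).** *Assume LPN. Let $k,\ell,N=n^{\Theta(1)}$ with $N\ge2k^2\ell$, and let $X$ be uniform. Then, uniformly over $y\in\mathbb G^N$ with $\sum_i y_i=0$,*
$$(\mathcal L(X),\sigma(X))\approx(\mathcal L(X),\sigma(X)+y).$$

We generate both models with a fixed placement of users, and relabel the users uniformly at the end. The hypothesis of the theorem says that
$$ge^{-J}\ge n^\epsilon,\qquad Ke^{-J}\ge mn^\epsilon.\tag{6}$$

**Step 1: Groups whose cluster the graph does not reveal.** Write $\mathcal G=\mathcal G_0\cup\mathcal G_1$ as a union of independent graphs. The graph $\mathcal G_0$ has edge probability $\alpha$ within groups and $\gamma$ between groups. The graph $\mathcal G_1$ has edges only between different groups of one cluster, with probability $(\beta-\gamma)/(1-\gamma)\le\beta$. Call a group an *orphan* if it meets no edge of $\mathcal G_1$.

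Two groups of a cluster are joined in $\mathcal G_1$ with probability at most $s^2\beta=(J+o(1))/g$. In each cluster, fix a set $\mathcal Z$ of $\lfloor g/\log^2n\rfloor$ groups. The number of joined pairs inside $\mathcal Z$ is binomial with mean $o(|\mathcal Z|)$. It is therefore at most $|\mathcal Z|/4$, except with probability $e^{-\Omega(|\mathcal Z|)}$.

In that event, at least half of the members of $\mathcal Z$ have no partner in $\mathcal Z$. Each of these independently has no partner outside $\mathcal Z$ with probability at least $e^{-J-o(1)}$. By (6) and Chernoff's bound, whp the set $\mathcal Z$ of every cluster contains at least $ge^{-J}/\log^3n$ orphans. Fix such a $\mathcal G_1$. It may be hardwired into a circuit.

Put
$$t=d-1,\qquad k=\lceil n^{\epsilon/4}\rceil,\qquad N_1=\Big\lfloor\frac{ge^{-J}}{kt\log^3n}\Big\rfloor,\qquad N=cN_1.$$
In each cluster, choose $N_1k$ disjoint $t$-tuples of orphans from $\mathcal Z$, and call them *packets*. Arrange all packets in an $N\times k$ array, with $N_1$ rows for each cluster. In each cluster, also choose a $t$-tuple of groups outside $\mathcal Z$, called its *anchor*.

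As an additive group, $\mathbb F_q^{t\times m}$ is $\mathbb G=\mathbb F_2^\ell$ with $\ell=tm\log_2q$. By (6), $N_1\to\infty$ and
$$N\ge mn^{3\epsilon/4-o(1)}\ge2k^2\ell.$$

**Step 2: A common description of the two models.** We describe $C_x$ by a $t\times g$ parity-check matrix $H^x$. In case (B), it is the all-one row.

In case (L), a uniform $t\times g$ matrix has a singular $t\times t$ submatrix with probability at most $2g^t/q\le2/(cg)$. Conditioned on having none, its kernel is a uniform MDS code. So, at a total variation cost of $o(1)$, we may take the $H^x$ to be independent and uniform subject only to their packet and anchor blocks being invertible. These blocks are then independent.

For $z\in\mathbb G^c$, define $V(z)\in\mathbb F_q^{K\times m}$ as follows. Draw all rating vectors outside the anchors independently and uniformly. Then solve $H^xV^x=z_x$ for the anchor of each cluster. The choice $z=0$ gives the true model.

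Now let $z$ be uniform subject to $\sum_xz_x=0$. Then $V(z)$ is uniform subject to $HV=0$, where $H=[H^1\cdots H^c]$. In case (B), this is the null model.

In case (L), $H$ is within total variation $o(1)$ of a uniform matrix. For uniform $H$, the law of $V$ is invariant under left multiplication by $\mathrm{GL}_K(\mathbb F_q)$, which acts transitively on matrices of rank $m$. By (6), $K-t\ge2m$, so both $V$ and a uniform $K\times m$ matrix have rank $m$ whp. Hence $V(z)$ is within $o(1)$ of uniform, which is again the null model.

**Step 3: The reduction.** For the packet $P$ in position $(i,a)$, put $X_{i,a}=H_PV_P$. Here $H_P$ and $V_P$ are the corresponding blocks of $H$ and $V$. The array $X$ is uniform. It is independent of $H$ and of the vectors outside the packets and anchors. In characteristic two, the anchor of cluster $x$ is
$$V^x_{\rm anc}=(H^x_{\rm anc})^{-1}\Big(z_x+\sum_{i\in x}\sigma(X)_i+H^x_{\rm rest}V^x_{\rm rest}\Big).\tag{7}$$
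The sum runs over the array rows of cluster $x$, and "rest" denotes its groups outside the packets and the anchor.

Given $(\mathcal L(X),\sigma(X)+y)$, a simulator proceeds as follows.

1. It draws the blocks $H_{\rm anc}^x$, $H_{\rm rest}^x$ and $V_{\rm rest}^x$.
2. It computes the anchors by (7) with $z_x=\sum_{i\in x}y_i$. This requires only $\sigma(X)+y$.
3. It deals the elements of $\mathcal L(X)$ to the packets in random order. It multiplies each on the left by an independent uniform matrix from $\mathrm{GL}_t(\mathbb F_q)$.
4. It draws $\mathcal G_0$, adds $\mathcal G_1$, and relabels the users uniformly.

Since $V_P=H_P^{-1}X_{i,a}$, the first three steps produce the law of $V(z)$ with the contents of the packets randomly permuted. A permutation of orphan groups fixes $\mathcal G_1$ and preserves the law of $\mathcal G_0$. It therefore has no effect on the law of the relabeled output.

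By Step 2, and up to total variation $o(1)$, the output is $(M,\mathcal G)$ when $y=0$. It is $(M^\circ,\mathcal G)$ when $y$ is uniform with sum zero. Lemma 5, averaged over $y$, completes the proof. ∎

## S5 Proof of Theorem 4

Take $p=p_1$, so that $\lambda=2\log(mK)$. The proof of Lemma 1 shows that Phase 1 recovers the large groups and the single users. By (2), majority voting recovers the vectors of all large groups, except with probability $mKe^{-\lambda}=o(1)$. These vectors are independent and uniform.

The vector of a single user is the sum of the $g-1$ large-group vectors in that user's cluster. The sum over any other set of large groups differs from it by a uniform vector. By the calculation behind (2), such a sum matches at least as many of the user's observed ratings with probability at most
$$(1-pI_\theta/2)^m\le e^{-m\lambda/(2s)}\le e^{-gn^\delta}.$$
There are at most $cK^g$ pairs of a single user and a $(g-1)$-set. So whp the true set is the unique best match for every single user. Exhaustive search proves (a).

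For (b), apply Lemma 4 to the large groups, with $g-1$ in place of $g$. This changes $J$ by $o(1)$. Each core misses at most $1+6/\xi$ groups. As in (W1), we obtain polynomially many candidate sets that include all the true ones, and we search only among these.

For (c), note that $c\ge m$ gives $J^\star=\log g$. The proof of Theorem 3 applies with the single users as anchors. Indeed, packets consist of large groups, and $s^2\beta$ still bounds the probability that two groups of a cluster are joined.

In the null model with constant $p<1$, whp $\Omega(c)$ single users have no observation of the first item. Given all observations and all other ratings, their ratings of this item are uniform subject to one parity check. So every estimator fails in the null model. The test of Section S3.2 transfers this failure to efficient estimators in the true model. ∎

## Appendix A. Proofs of Lemmas for the Achievability Proofs

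### A.1 Proof of Lemma 1

Consider a cut of a group whose smaller side has $j$ users. Its expected number of edges is at least $js\alpha/2$. It has fewer than $s\alpha/4$ edges with probability at most $e^{-js\alpha/16}$. Since $K\sum_{j\ge1}s^je^{-js\alpha/16}=o(1)$, whp every group has edge connectivity at least $s\alpha/4$.

The number of edges leaving a group has mean $O(\log n)=o(s\alpha)$. By Chernoff's bound, whp it is below $s\alpha/4$ for every group. Menger's theorem finishes the proof. ∎

### A.2 Proof of Lemma 2

We first show that each cell satisfies
$$\mathbb P[\text{erasure}]\le\frac1{2w},\qquad\mathbb P[\text{wrong reading}]\le\frac{n^{-\Omega(1)}}{gw}.\tag{8}$$
If $d=2$, admissibility gives $gw^2\le gKm=e^{2\lambda^\star}$. In all cases, $w\le e^{\lambda^\star}$. So in case (L), (8) follows from (3). In case (B), $\tau>0$, and (2) gives
$$\mathbb P[\Lambda^+\le\tau]\le e^{\tau/2-\lambda}=\frac1{2w},\qquad
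\mathbb P[\Lambda^+<-\tau]\le2we^{-2\lambda}\le\frac{2e^{-2\epsilon\lambda^\star}}{gw}.$$

Let $\mathcal D=\bigoplus_xC_x^\perp\subseteq\mathbb F_q^K$. We claim that $\widehat{\mathcal D}=\mathcal D$ whp.

*No false relation is found.* Whether a cell is erased, and the additive error of its reading, depend only on the sampling pattern and the noise. Condition on these and on the codes. The selected items are then fixed. Their readings are independent uniform elements of $\bigoplus_xC_x$, restricted to the window, plus fixed errors.

A vector outside $\mathcal D$ therefore passes a given test with probability $q^{-b}$. There are at most $(K+1)^wmq^w$ choices of window, batch and vector. A union bound gives $\widehat{\mathcal D}\subseteq\mathcal D$ whp.

*Every true relation is found.* Fix a cluster $x$, a window containing it, and a batch. By (8), each item independently has no erasure in the window with probability at least $1/2$. So whp the batch contains $b$ such items. Also by (8), whp none of the $4bg$ cells of cluster $x$ in the batch is read wrongly. When both events occur, the computed space contains $C_x^\perp$.

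There are at least $\log^2n$ independent batches. The probability that all batches fail for some cluster is at most $c\,2^{-\log^2n}=o(1)$. This proves the claim.

By uniqueness, the reduced echelon basis of $\mathcal D$ is the union of those of the spaces $C_x^\perp$. Each $C_x^\perp$ is an MDS code of dimension $d-1<g$. Its reduced basis has the form $[I\mid F]$ with no zero entry in $F$. Hence the connected components are exactly the clusters. ∎

### A.3 Proof of Lemma 4

The graph on groups has independent edges. Their probability is $(J+o(1))/g$ inside a cluster and $\bar\gamma=O(\log n/K)$ between clusters. We first establish three properties that hold whp.

**(i) Spectral concentration.** We use [18, Corollary 3.12 and Remark 3.13]. It concerns a symmetric $K\times K$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. If the variances in each row sum to at most $v$, the norm exceeds $C\sqrt v+u$ with probability at most $Ke^{-u^2/C}$, where $C$ is an absolute constant.

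Here $v=O(\log n)$. Writing $\mathbf 1_x$ for the indicator vector of $\mathcal U_x$, we obtain
$$\Big\|\bar A-\frac Jg\sum_x\mathbf 1_x\mathbf 1_x^\top\Big\|=O(\sqrt{\log n})=o(J).\tag{9}$$
Let $E(\mathcal S)$ count the edges inside $\mathcal S$. Since $g\bar\gamma=o(1)$, it follows that, uniformly over $|\mathcal S|\le g$,
$$2E(\mathcal S)=\frac Jg\sum_x|\mathcal S\cap\mathcal U_x|^2+o(J)|\mathcal S|.\tag{10}$$

**(ii) No group has $h$ or more neighbors in a cluster other than its own.** This fails with probability at most $Kc(g\bar\gamma)^h=o(1)$, because $g\bar\gamma=O(\log n/c)$.

**(iii) Stalled sets are small.** Call $\mathcal F\subseteq\mathcal U_x$ *stalled* if $|\mathcal F|\le g/2$ and each member has fewer than $h$ neighbors in $\mathcal U_x\setminus\mathcal F$. We claim that every stalled set has size at most $f_0$.

For a fixed $\mathcal F$, the conditions on its members involve disjoint sets of edges. By (1), the expected number of stalled sets of size $f$ in one cluster is at most $\rho_f^f$, where
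$$\rho_f=\frac{eg}{f}\,e^{-J(1-f/g)+o(\log n)}.$$
If $f_0<f\le g/\log n$, then $\rho_f\le n^{-\xi/2}$ and $f>6/\xi$. If $g/\log n<f\le g/2$, then $\rho_f\le1/2$. In both ranges, $\rho_f^f\le n^{-3}$. Summing over $f$ and $x$ proves the claim.

Now assume (i)–(iii), and argue by induction on the rounds. All error terms below are uniform over the rounds.

Suppose that $\mathcal Q$ consists of $c'$ untouched clusters and at most $f_0=o(g)$ groups from each other cluster. Let $P=g^{-1}\sum\mathbf 1_x\mathbf 1_x^\top$, summed over the untouched clusters. This is a projector of rank $c'$. By (9), $\|\bar A[\mathcal Q]-JP\|=o(J)$. The Davis–Kahan theorem gives $\|\widehat P-P\|=o(1)$. Since the difference has rank at most $2c'$, we get $\|\widehat P-P\|_F^2=o(c')$.

So some group $i$ in an untouched cluster $x$ has $\|\widehat P_i-\mathbf 1_x/g\|^2=o(1/g)$. Pair the elements of $\mathcal U_x\setminus\mathcal S_i$ with those of $\mathcal S_i\setminus\mathcal U_x$. In each pair, the outsider's entry is at least as large, so the pair contributes at least $1/(2g^2)$ to the squared error. Hence $|\mathcal U_x\setminus\mathcal S_i|=o(g)$.

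By (10), the selected set $\mathcal S$ satisfies $2E(\mathcal S)\ge2E(\mathcal S_i)\ge(1-o(1))Jg$. By (10) again, $|\mathcal S\cap\mathcal U_{x'}|\ge(1-o(1))g$ for some cluster $x'$. This cluster must be untouched.

The deletion step removes at most $Jg/4$ edges. The remaining set $\mathcal S'$ thus has $2E(\mathcal S')\ge(1/2-o(1))Jg$, and (10) gives $|\mathcal S'|\ge g/2$.

Let $\mathcal T=\mathcal S'\setminus\mathcal U_{x'}$, which has size $o(g)$. By (ii), each of its members has at least $J/4-h$ neighbors in $\mathcal T$. But (10) gives $2E(\mathcal T)=o(J)|\mathcal T|$. So $\mathcal T$ is empty.

By (ii), the addition step never leaves $\mathcal U_{x'}$. When it ends, the rest of $\mathcal U_{x'}$ is stalled, and so has size at most $f_0$. This completes the induction. ∎

## Appendix B. Proofs of Lemmas for the Converse Proofs

### B.1 Proof of Lemma 3

Increase $\lambda$ to $\log g_0+(1-\epsilon)(\log m_0)/d_0$. We define *blank* cells, whose observations carry no information about their value.

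In case (B), a cell is blank if it has equally many flipped and unflipped observations. Let $j=\lfloor sp\sqrt{\theta(1-\theta)}\rfloor$, which is $o(s)$. By Stirling's formula, the probability of a blank is at least
$$\frac{s!}{j!\,j!\,(s-2j)!}\big(p^2\theta(1-\theta)\big)^j(1-p)^{s-2j}=e^{2j-sp+o(\log n)}=e^{-\lambda+o(\log n)}.$$
By (2), it is at most $e^{-\lambda}$.

In case (L), view the noise as replacing an observation by a uniform symbol with probability $\theta'=\theta q/(q-1)$. A cell is blank if all its observations were replaced. This has probability $(1-p(1-\theta'))^s=e^{-\lambda+o(\log n)}$.

In both cases, cells are blank independently with a probability $\pi$ that satisfies $g_0\pi=m_0^{-(1-\epsilon)/d_0}n^{o(1)}=o(1)$. A codeword has exactly $d_0$ blank cells with probability
$$\binom{g_0}{d_0}\pi^{d_0}(1-\pi)^{g_0-d_0}=m_0^{-1+\epsilon}n^{o(1)}.$$
So the number $Z$ of such codewords tends to infinity in probability.

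Reveal which cells are blank. Any $d_0$ coordinates of an MDS code with distance $d_0$ support a nonzero codeword. Adding this codeword on the blank cells leaves the posterior unchanged. The success probability is therefore at most $\mathbb E\,2^{-Z}=o(1)$. ∎

### B.2 Proof of Lemma 5

We need the *regular* form of syndrome decoding, whose relation to LPN is studied in [19]. We include a proof for our parameters. Its second half is the search-to-decision argument of [20, 21].

**Lemma 6.** *Assume LPN, and let $k,\ell=n^{\Theta(1)}$. Let $T_1,\dots,T_k$ be tables, each of $2\ell+1$ independent uniform elements of $\mathbb F_2^\ell$. Let $i_1,\dots,i_k$ be independent uniform indices, and let $U\in\mathbb F_2^\ell$ be independent and uniform. Then*
$$\Big(T,\sum_jT_j[i_j]\Big)\approx(T,U).$$

*Proof.* We first show that the indices are hard to find. Choose $\nu$ so that $4\ell^\nu\le\sqrt k$, and take an LPN instance $(H,H\eta)$. Except with negligible probability, $\eta$ has weight at most $\sqrt k$.

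Send each of the $2\ell$ columns of $H$ to an independent uniformly chosen table. Put one extra zero vector in every table, and fill the remaining places with fresh uniform vectors. Add an independent uniform shift $z_j$ to all entries of table $j$, and then permute that table at random. Output the tables and $H\eta+\sum_jz_j$.

With probability at least $1/2$, no table receives two columns from the support of $\eta$. Condition on such an $\eta$ and assignment. Let $i_j$ be the position of the support column in table $j$, or that of the shifted zero if there is none. The output vector equals $\sum_jT_j[i_j]$. The tables are uniform, and the indices are uniform and independent of them. Since the reduction can compute $\eta$ from the indices, they can be found only with negligible probability.

Next, view $T$ as a matrix with $\ell$ rows, and let $u\ne0$ be the indicator vector of the selected columns. Given $(T,Tu)$ and a uniform vector $\rho$, draw a uniform $v\in\mathbb F_2^\ell$ and put $T'=T+v\rho^\top$. Then
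$$Tu=T'u+\langle\rho,u\rangle v.$$
The bit $\langle\rho,u\rangle$ is uniform and independent of $u$. The pair $(T',Tu)$ has the first law in the lemma when this bit is $0$, and the second law when it is $1$. So a distinguisher predicts $\langle\rho,u\rangle$.

The Goldreich–Levin theorem [22] turns a polynomial-size predictor of $\langle\rho,u\rangle$ with inverse-polynomial advantage into a polynomial-size circuit that finds $u$ with inverse-polynomial probability. This contradicts the first part. ∎

*Proof of Lemma 5.* Every $y$ with sum zero is a sum of at most $N-1$ vectors that have two equal entries and are zero elsewhere. Adding a fixed vector to $\sigma(X)$ is efficient. By a hybrid argument, it suffices to treat a vector $y$ with the value $\Delta$ in two rows $i_0,i_1$ and zero elsewhere. Since the worst $y$ can be hardwired into a circuit, the resulting bound is uniform.

Choose disjoint pools $\mathcal P_2,\dots,\mathcal P_k$ among the other rows, each of size $2k\ell+1$. This is possible because $N\ge2k^2\ell$. Put $\mathcal P_0=\{i_0\}$ and $\mathcal P_1=\{i_1\}$. Index the $k$ entries of each row in $\mathcal P_j$ by $\{0,\dots,k\}\setminus\{j\}$. For $j\ge2$, choose a hidden row $i_j\in\mathcal P_j$ independently and uniformly.

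Define the *exchange* to be the operation that swaps $X_{i_j,a}$ with $X_{i_a,j}$ for every pair $a\ne j$. It is an involution, and it preserves $\mathcal L(X)$. It changes the sum of row $i_j$ by
$$\Phi_j=\sum_{a\ne j}\big(X_{i_j,a}+X_{i_a,j}\big),$$
and it leaves the vector $\Phi=(\Phi_0,\dots,\Phi_k)$ unchanged.

For a row $v$ in $\mathcal P_j$, let $\phi_j(v)\in\mathbb G^{k+1}$ have $v_a$ in each coordinate $a\ne j$, and $\sum_av_a$ in coordinate $j$. Then
$$\Phi=\sum_{j=0}^k\phi_j(X_{i_j}).$$
Each $\phi_j$ is a linear bijection from $\mathbb G^k$ onto the same space,
$$\mathbb G_0=\Big\{v\in\mathbb G^{k+1}:\sum_av_a=0\Big\}\cong\mathbb F_2^{k\ell}.$$

Put $\Phi^*=(\Delta,\Delta,0,\dots,0)\in\mathbb G_0$. Obtain $\widetilde X$ from the uniform array $X$ by overwriting row $i_0$ with
$$\phi_0^{-1}\Big(\Phi^*+\phi_1(X_{i_1})+\sum_{j=2}^k\phi_j(X_{i_j})\Big).\tag{11}$$

The images of the pools under $\phi_2,\dots,\phi_k$ are $k-1$ independent uniform tables over $\mathbb G_0$. By Lemma 6, the last sum in (11) is indistinguishable from an independent uniform element, given all rows other than $i_0$. Replacing it by such an element makes the array exactly uniform. Hence
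$$\widetilde X\approx X.\tag{12}$$

Given the hidden rows, $\widetilde X$ is uniform on the set $\{\Phi=\Phi^*\}$. The exchange is a bijection of this set. On it, the exchange preserves $\mathcal L$ and adds $y$ to $\sigma$. Therefore $(\mathcal L(\widetilde X),\sigma(\widetilde X))$ and $(\mathcal L(\widetilde X),\sigma(\widetilde X)+y)$ have exactly the same law. Applying (12) on both sides gives
$$(\mathcal L(X),\sigma(X))\approx(\mathcal L(\widetilde X),\sigma(\widetilde X))\overset{\text{law}}{=}(\mathcal L(\widetilde X),\sigma(\widetilde X)+y)\approx(\mathcal L(X),\sigma(X)+y).\qquad∎$$
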